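\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Distributed Interior-Point Method for Loosely Coupled Problems
with Optimal Communication and Local Factorization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Annergren, Khoshfetrat Pakazad, Hansson and Wahlberg combined a primal-dual
interior-point method with the alternating direction method of multipliers
(ADMM). They proved convergence, without a rate, assuming bounded iterates and
a nonsingular KKT Jacobian. We give a method of the same kind that needs only
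twice continuously differentiable convex data and a KKT point. After $K$ rounds
of communication between neighbors its KKT residual is $O(1/K)$, which is
optimal, and each agent has computed only $O(\log K)$ matrix factorizations.
For quadratic objectives and local constraints with self-concordant barriers,
agent $i$ needs $O(\sqrt{\nu_i}\log K)$ factorizations, where $\nu_i$ is its
\emph{own} barrier parameter. The rest of the network enters this bound only
inside the logarithm. Each agent keeps a private perturbation parameter and
raises it when its iterate moves fast. No problem constants other than
$\nu_i$, and no network-wide operations, are used.
\end{abstract}

\section{Introduction}
Consider the convex problem
\begin{equation}\label{eq:P}
\begin{split}
\minimize_x\quad& f_1(x_{J_1})+\dots+f_N(x_{J_N}),\\
\text{subject to}\quad& G^i(x_{J_i})\preceq0,\quad A^ix_{J_i}=b^i,
\quad i=1,\dots,N,
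\end{split}
\end{equation}
where $x_{J_i}$ collects the components of $x$ with indices in $J_i$, and $G^i$
has $m_i$ components. Only agent $i$ knows $(f_i,G^i,A^i,b^i)$. Two agents are
neighbors if they share a variable, and in one \emph{round} every agent
exchanges a message with its neighbors. The two main costs of a distributed
method are the number of rounds and the number of local matrix factorizations.

Annergren et al.\ \cite{AKHW} solve \eqref{eq:P} by an inexact primal-dual
interior-point method whose directions are computed by ADMM. Building on
\cite{Bel}, they prove that the Karush--Kuhn--Tucker (KKT) residual $H$ tends
to zero under four assumptions: $H$ is continuously differentiable (B1), the
iterates are bounded (B2), $H'$ is nonsingular (B3), and the feasibility
residuals have Lipschitz derivatives (B4). Neither cost is bounded, and every
outer iteration requires network-wide minima. Their first experiment shows a
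trade-off. The method takes 80 factorizations and 17453 rounds, whereas ADMM
applied directly takes 8194 factorizations and 304 rounds.

The same trade-off appears in the known complexity results. Interior-point
decomposition methods \cite{NS,TNSD} need $O(\sqrt\nu\log(1/\epsilon))$ outer
steps, where $\nu=\sum_i\nu_i$ is the barrier parameter of the whole problem,
and each step solves a linear system that couples all agents. This system can
be solved by message passing over a tree \cite{PHA}, or iteratively with local
convergence guarantees \cite{ESF}. The ADMM-based interior-point methods of
\cite{LMYZ,Deng} for linear and conic programs take
$O(\epsilon^{-1}\log(1/\epsilon))$ ADMM iterations, with a constant that
depends on the conditioning of the constraints. Each of these iterations
evaluates the proximal map of the barrier. A test for reusing a factorization
at a fixed barrier weight is given in \cite{PG}, where convergence under
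changing metrics is left for further analysis.

For splitting methods, the KKT residual of plain ADMM can be of order
$K^{-1/2}$ \cite{CSYZZ}. Halpern's anchoring \cite{Hal} improves this to $R/K$,
where $R$ is the initial distance to a solution \cite{Lie,Kim,ZYS,SYZZ}, and
inexact versions are available \cite{YLHLT}. These methods solve a constrained
local problem in every round. Calling an interior-point solver for it costs at
least $K$ factorizations per agent. Sliding methods \cite{LLZ,LOZ} bound rounds
and local gradient evaluations separately, but rely on projections onto the
local feasible sets.

Several ideas that we use are known. Lazy updates of interior-point matrices go
back to \cite{Kar}, and they reduce the number of barrier Hessians in $K$
rounds of online optimization to about $\sqrt K$ \cite{GM}. Barriers were
combined with proximal methods for monotone problems in \cite{MSS}. In
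\cite{ZWZ}, a summed estimate of second differences along a Halpern orbit is
used to warm start higher-order subproblem solvers. Our Lyapunov function is
the usual one for Halpern's iteration \cite{Dia,PR}.

\subsection*{Contribution}
We modify the method of \cite{AKHW} and prove bounds on both costs
(Theorem~\ref{thm:main} and Corollary~\ref{cor:kkt}). The modified method
\begin{itemize}
\item has $\|H\|=O(1/K)$ after $K$ rounds, all ADMM iterations included, with
B2--B4 replaced by the existence of a KKT point.
\item keeps the bound $R/K$ of anchored ADMM with exact local solves, up to an
arbitrarily small change of $R$. No distributed method can improve this by
more than a factor that tends to two (Theorem~\ref{thm:lower}).
\item needs $O(\log K)$ factorizations per agent instead of $K$. For quadratic
objectives and barrier constraints, the count for \emph{every} agent is
$O(\sqrt{\nu_i}\log K)$. This is the order of the short-step bound for solving
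a single local problem.
\item converges linearly after restarts when an error bound holds, in
particular on all solvable convex quadratic programs
(Theorem~\ref{thm:restart}).
\end{itemize}
To our knowledge, no earlier method has the second and third properties
together. The new ingredients are the private update \eqref{eq:mu} of the
perturbation parameter and Lemma~\ref{lem:key}, which controls its increases.

\subsection*{Outline}
Section~\ref{sec:lcp} formulates the problem and Section~\ref{sec:back} recalls
the tools. Section~\ref{sec:method} contains the method and the main result.
The lower bound is in Section~\ref{sec:lower}, restarts are treated in
Section~\ref{sec:restart}, and Section~\ref{sec:concl} concludes. The main
result is proved in Appendix~\ref{app}.

\subsection*{Notation}
Superscripts refer to agents and the subscript $k$ to rounds. A vector without
a superscript is the stack of the local vectors, except where a single agent is
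discussed. The Euclidean norm is $\|\cdot\|$, the normal cone of $C$ is $N_C$,
and $\hat e$ is a vector of ones. Logarithms are natural and arithmetic is
exact. A \emph{back-substitution} is a linear solve with an already factorized
matrix.

\section{Loosely Coupled Problems}\label{sec:lcp}
Let $f_i$ and the components of $G^i$ be convex and twice continuously
differentiable, and let every variable belong to some agent. As in \cite{AKHW},
give agent $i$ a copy $w^i$ of $x_{J_i}$, and write the consistency constraints
as $W=\bar Ex$ with $W=(w^1,\dots,w^N)$. Put
$L_i=f_i(w^i)+(\lambda^i)^TG^i(w^i)+(v^i)^T(A^iw^i-b^i)$. For
$z=(W,x,s,\lambda,v,v_c)$, the residual $H(z)$ consists of the blocks
\[
\nabla_{w^i}L_i+v_c^i,\quad \bar E^Tv_c,\quad G^i(w^i)+s^i,\quad A^iw^i-b^i,
\quad w^i-x_{J_i},\quad \diag(\lambda^i)s^i .
\]
A KKT point is a zero of $H$ with $(s,\lambda)\succeq0$.

We work with a slightly more general problem. Agent $i$ has a vector $y^i$,
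made up of $w^i$ and possibly some private components, a set $C_i$, and a map
$F^i$. Let $C=\prod_iC_i$ and $F(y)=(F^1(y^1),\dots,F^N(y^N))$, and let
$\mathcal V$ be the subspace on which $W$ lies in the range of $\bar E$. The
orthogonal projector $P$ onto $\mathcal V$ averages the copies of each variable
and keeps the private components. Applying it takes one round. We call $(y,g)$
an \emph{exact pair} if $y\in C$ and $g-F(y)\in N_C(y)$. It is a
\emph{solution} if also $y\in\mathcal V$ and $g\in\mathcal V^\perp$. Our
assumptions are the following.
\begin{enumerate}
\item[C1] $C_i$ is closed and convex, has nonempty interior, and has a
$\nu_i$-self-concordant barrier $\phi_i$ with $\nu_i\ge1$.
\item[C2] $F^i$ is continuously differentiable everywhere and monotone on $C_i$.
\item[C3] A solution exists.
\end{enumerate}
Problem \eqref{eq:P} can be put in this form in two ways.

\paragraph{Primal-dual formulation.} Take $y^i=(w^i,\lambda^i,v^i)$,
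$C_i=\{y^i\mid\lambda^i\succeq0\}$, and
\[
F^i=(\nabla_{w^i}L_i,\,-G^i(w^i),\,b^i-A^iw^i),\quad
\phi_i=-\textstyle\sum_j\log\lambda^i_j,\quad \nu_i=\max\{m_i,1\}.
\]
Since $L_i$ is convex-concave on $C_i$, C1 and C2 always hold. The solutions
correspond to the KKT points, with $g^i=(-v_c^i,0,0)$. No feasible starting
point and no rank condition are needed.

\paragraph{Barrier formulation.} If a self-concordant barrier is known for
$\{w^i\mid G^i(w^i)\preceq0\}$, take $y^i=(w^i,v^i)$, let $C_i$ restrict $w^i$
to this set, and put
\[
F^i=(\nabla f_i(w^i)+(A^i)^Tv^i,\;b^i-A^iw^i).
\]
Nonsmooth sets, such as those given by second-order cone or semidefinite
constraints, are also allowed here. The map $F^i$ is affine whenever $f_i$ is
quadratic.

\section{Barriers and Anchored ADMM}\label{sec:back}
\subsection{Self-Concordant Barriers}
For a $\nu$-self-concordant barrier $\phi$ of a set $C$ and $y\in\inter C$, let
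$\|q\|_y=(q^T\nabla^2\phi(y)q)^{1/2}$ and
$\|a\|_y^*=\sup\{\ip aq\mid\|q\|_y\le1\}$. We need the following facts from
\cite[Secs.~4.1--4.2]{Nes}. If the Hessian is singular, they are obtained by
factoring out its null space, which does not depend on $y$ and along which
$\phi$ is constant.
\begin{enumerate}
\item[S1] $\|\nabla\phi(y)\|_y^*\le\sqrt\nu$.
\item[S2] If $t=\|q\|_y<1$, then $y+q\in\inter C$,
$\|\cdot\|_{y+q}^*\le\|\cdot\|_y^*/(1-t)$, and
\[
\|\nabla\phi(y+q)-\nabla\phi(y)-\nabla^2\phi(y)q\|_y^*\le t^2/(1-t).
\]
\item[S3] If $\|a-\nabla\phi(y)\|_y^*\le1/4$, then $\ip a{y'-y}\le2\nu$ for all
$y'\in C$.
\end{enumerate}
For S3, note that $\phi-\ip a\cdot$ has Newton decrement at most $1/4$ at $y$.
It therefore has a minimizer $\tilde y$ with $\|\tilde y-y\|_y\le1/3$, and
\[
\ip a{y'-y}=\ip{\nabla\phi(\tilde y)}{y'-\tilde y}+\ip a{\tilde y-y}
\le\nu+(\sqrt\nu+1/4)/3.
\]

\subsection{Anchored ADMM}
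With any pair $(y,g)$ we associate
\[
u=y+g,\qquad r=(I-P)y+Pg=y-P(y-g).
\]
An exact pair is a solution if and only if $r=0$. We write $U_*$ for the closed
set of the vectors $u$ that belong to solutions. Since $u-r=Py+(I-P)g$, the
differences between any two pairs satisfy
\begin{equation}\label{eq:id}
\ip{\Delta r}{\Delta u-\Delta r}=\ip{\Delta g}{\Delta y}.
\end{equation}
This is the change of variables behind Spingarn's partial inverse \cite{Spi}.
ADMM replaces $u$ by $u-r$, and then finds the exact pair with the new sum $u$
by solving the local problems. The anchored method adds to $u_k$ the vector
\begin{equation}\label{eq:d}
d_k=\frac{u_1-u_k-2kr_k}{k+1}
\end{equation}
instead, and achieves $\|r_k\|\le\dist(u_1,U_*)/k$ \cite{Lie,Kim}.

\section{A Distributed Interior-Point Method with Private Perturbation
Parameters}\label{sec:method}
We keep \eqref{eq:d} but replace exact pairs by $g^i=F^i(y^i)+\zeta^i$, where
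$\zeta^i$ is close to $\mu^i\nabla\phi_i(y^i)$. As in \cite{AKHW}, the ADMM
iterations use a linearized centrality condition and a stored factorization.
In contrast to \cite{AKHW}, each agent decides alone when to linearize again,
and the ADMM iteration continues when it does. The next two subsections concern
one agent, whose index is omitted.

\subsection{Local Direction Computations}
The agent holds $(y,\zeta,\mu)$. To \emph{linearize} means to set
\[
\bar y=\hat y=y,\quad \bar\mu=\mu,\quad e=\zeta-\mu\nabla\phi(y),\quad
\omega=0,\quad B=\bar\mu\nabla^2\phi(\bar y),
\]
and to factorize
\[
M=I+F'(\hat y)+B.
\]
The barrier is evaluated at no other time. In the primal-dual formulation, $M$
is a regularized local primal-dual Newton matrix.

Directions are approximate solutions of equations
\begin{equation}\label{eq:dir}
\Phi(q)=a,\qquad \Phi(q):=q+F(y+q)-F(y)+Bq.
\end{equation}
They are computed by the chord iteration
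\begin{equation}\label{eq:chord}
q_0=0,\qquad q_j=q_{j-1}+M^{-1}(a-\Phi(q_{j-1})),\qquad \xi_j=\Phi(q_j)-a.
\end{equation}
The iteration \emph{fails} at $j\ge1$ if $\|\xi_j\|>\frac12\|q_j-q_{j-1}\|$.
Otherwise it returns $q_j$ once $\|\xi_j\|$ is at most the given tolerance. For
affine $F$ we have $\xi_1=0$, so one back-substitution suffices.

\subsection{Local Computations of Perturbation Parameter and Step Size}
In round $k$ the agent has to add its part $d$ of \eqref{eq:d} to $y+g$. It
does so in steps that add $hd$, with sizes $h$ summing to one. Put
\[
\delta=10^{-3},\qquad \theta_k=\log(1+1/k),\qquad
\eta_k=\sqrt{\mu_1}/(k+1)^3,
\]
where $\mu_1$ is the initial perturbation parameter of the agent. A step starts
with a predictor $p$, which solves \eqref{eq:dir} for $a=hd$. With
$\ell=\|p\|_{\bar y}$ and $\tau=\sqrt\nu\,\theta_kh$, the new perturbation
parameter is
\begin{equation}\label{eq:mu}
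\mu_+=\mu\exp\Big(\frac{\ell/20-2\tau}{\sqrt\nu}\Big).
\end{equation}
The term $\tau$ alone would give $\mu_k=\mu_1/k^2$. The term $\ell$ raises
$\mu$ according to the distance traveled in the barrier metric. Hence an upper
bound on $\mu_k$ is also a bound on that distance, and so on the number of
linearizations. A corrector then accounts for the change of $\mu$ and removes a
part of the centering error $e$. Algorithm~\ref{alg:local} gives the details,
and Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[ht]
\caption{Local Update in Round $k$}\label{alg:local}
\begin{algorithmic}[1]
\State Given $d$, set $T=1$.
\While{$T>0$}
\State Set $\chi=\|M^{-1}d\|_{\bar y}$ if $F$ is affine, and
$\chi=2\|d\|/\sqrt{\bar\mu}$ otherwise.
\State Set $h=\min\{T,\ \delta/(\chi+\sqrt\nu\,\theta_k)\}$.
\State\label{st:p} Compute $p$ by \eqref{eq:chord} with $a=hd$ and tolerance
$h\eta_k$.
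\State Compute $\ell$, $\tau$ and $\mu_+$ as in \eqref{eq:mu}, and set
\[
\omega_+=\min\{1,\omega+(\ell+\tau)/\delta\},\quad
c=(\mu_+-\mu)\nabla\phi(\bar y)-(\omega_+-\omega)e.
\]
\State Compute $q$ by \eqref{eq:chord} with $a=hd-c$ and tolerance $h\eta_k$.
\State Replace $(y,\zeta,\mu,\omega,T)$ by
$(y+q,\ \zeta+Bq+c,\ \mu_+,\ \omega_+,\ T-h)$.
\State If $\omega=1$, linearize.
\EndWhile
\end{algorithmic}
If a chord iteration fails, the attempt is discarded. If $\hat y\ne y$, the
agent \emph{refreshes}: it sets $\hat y=y$ and factorizes $M$ again. If
$\hat y=y$, it halves $h$. In both cases it returns to Step~\ref{st:p}.
\end{algorithm}

\begin{algorithm}[ht]
\caption{Distributed Interior-Point Method}\label{alg:main}
\begin{algorithmic}[1]
\State Each agent chooses $y_1^i\in\inter C_i$ and $\mu_1^i>0$, sets
$\zeta_1^i=\mu_1^i\nabla\phi_i(y_1^i)$, and linearizes.
\For{$k=1,2,\dots$}
\State Set $g_k=F(y_k)+\zeta_k$ and $u_k=y_k+g_k$.
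\State Compute $r_k=y_k-P(y_k-g_k)$ in one round, and $d_k$ by \eqref{eq:d}.
\State Each agent runs Algorithm~\ref{alg:local} with $d=d_k^i$ and obtains
$(y_{k+1}^i,\zeta_{k+1}^i,\mu_{k+1}^i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Distributed Convergence Result}
Define
\[
R=\dist(u_1,U_*),\qquad S=\sum_{i=1}^N\nu_i\mu_1^i,\qquad D=R+8\sqrt S.
\]
The algorithm uses none of these quantities.

\begin{theorem}\label{thm:main}
Under C1--C3, Algorithm~\ref{alg:main} is well defined. The following hold for
every $K\ge1$, where the counts refer to the $K-1$ rounds that produce $y_K$.
\begin{enumerate}
\item[(a)] We have $y_K\in\inter C$, $\|u_K-u_1\|\le2D$, $\|y_K-y_1\|\le4D$,
and
\[
\|r_K\|\le\frac DK,\qquad
\sup_{y\in C}\ip{\zeta_K}{y-y_K}\le2\sum_{i=1}^N\nu_i\mu_K^i\le\frac{D^2}{14K}.
\]
\item[(b)] Agent $i$ linearizes at most $1+\mathcal N_i$ times, where
\[
\mathcal N_i=21000\sqrt{\nu_i}\,\log\frac{KD^2}{\nu_i\mu_1^i}.
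\]
\item[(c)] If $F^i$ is affine, agent $i$ computes no other factorization and at
most $2(K+\mathcal N_i)$ back-substitutions.
\item[(d)] If $F^i$ is not affine, choose $\Delta_i>0$ such that
$\|(F^i)'(y)-(F^i)'(y')\|\le1/2$ whenever $y,y'$ are within $25D$ of $y_1^i$
and $\|y-y'\|\le\Delta_i$. Then agent $i$ computes at most
$120(D/\Delta_i)\log K$ other factorizations. It needs $O(K\log K)$
back-substitutions and evaluations of $F^i$, with a constant that depends only
on $\nu_i$, $D/\sqrt{\mu_1^i}$ and $D/\Delta_i$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. A number $\Delta_i$ always exists by
uniform continuity. We next state the result in the terms of \cite{AKHW}.

\begin{corollary}\label{cor:kkt}
Suppose that \eqref{eq:P} has a KKT point, and apply Algorithm~\ref{alg:main}
to the primal-dual formulation. After $K$ rounds the agents hold a point $z_K$
with $(s_K,\lambda_K)\succ0$ and
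\[
\|H(z_K)\|\le\frac{D+D^2/27}{K}.
\]
The sequence $\{z_K\}$ is bounded and all its limit points are KKT points. It
converges if the KKT point is unique, in particular if $H'$ is nonsingular at
some KKT point.
\end{corollary}
\begin{proof}
By \eqref{eq:cent} below, $\zeta_K^i=(0,-s_K^i,0)$ with
$\|\diag(\lambda_K^i)s_K^i-\mu_K^i\hat e\|\le\delta\mu_K^i$. Thus $s_K\succ0$,
and the complementarity blocks of $H$ together have norm at most
$(1+\delta)\sum_im_i\mu_K^i\le D^2/(27K)$. Let $x$ be the average of the
copies, and let $v_c$ be the $W$-part of $-(I-P)g_K$. Then $\bar E^Tv_c=0$. Up
to signs, the remaining blocks are $Pg_K$ and the $W$-part of $(I-P)y_K$, so
their joint norm is $\|r_K\|$. This proves the bound.

Since $y_K$ and $g_K$ are bounded, so is $z_K$, and its limit points are KKT
points by continuity. The KKT set is a continuous image of the product of the
primal and dual optimal sets, and is hence connected. A KKT point where $H'$ is
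nonsingular is isolated, and therefore the only one.
\end{proof}

\subsubsection*{Remark 1}
\emph{Small values of $\mu_1^i$ make $D-R$ as small as desired, at a
logarithmic cost in factorizations. In (b) and (c), the size of the network and
the data of the other agents enter only through $\log D$. A short-step method
with a common perturbation parameter has the bound
$O((\sum_j\nu_j)^{1/2}\log(1/\epsilon))$ for each agent. For $N$ agents of
equal size, its leading factor is larger by $\sqrt N$.}

\subsubsection*{Remark 2}
\emph{For a quadratic program one can split off the inequalities and run
anchored ADMM with a single factorization. The local slacks and multipliers
then enter $R$, so badly conditioned local constraints cost communication. In
the barrier formulation, $U_*$ involves neither slacks nor inequality
multipliers. If $A^iw_1^i=b^i$ and $v_1^i=0$, the contribution of the equality
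multipliers can be made arbitrarily small as well, by scaling up $(A^i,b^i)$.}

\section{A Lower Bound on Communication}\label{sec:lower}
The next result allows unlimited local computation and messages of any size. It
uses the standard idea of hiding data at the far end of a chain, cf.\
\cite{AS,SBBLM}.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $R>0$. For every deterministic method that uses $K-1$ rounds,
there is an unconstrained convex quadratic instance of \eqref{eq:P} with
$\dist(0,U_*)=R$ on which the output $y=W$, paired with $g=F(y)$, has
\[
\|r\|\ge\frac{R}{2\sqrt{K^2+1}}.
\]
\end{theorem}
\begin{proof}
Take variables $x_1,\dots,x_K$ and agents $0,\dots,K$. Let
$f_j=\frac{K^2}2(x_j-x_{j+1})^2$ for $j<K$, where $x_0=\pm R/\sqrt{2K}$ is a
constant known only to agent $0$. Agent $K$ holds a copy of $x_K$ and has
$f_K=0$. At the unique solution all $2K$ copies equal $x_0$ and $g=0$, so
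$\dist(0,U_*)=R$.

Let $x_j'$ and $x_j''$ be the copies of $x_j$ returned by agents $j-1$ and $j$.
Put $x_0''=x_0$, $\beta_j=x_j''-x_{j+1}'$ for $0\le j<K$, and $\beta_K=0$. Then
\begin{align*}
\|r\|^2&=\frac12\sum_{j=1}^K(x_j'-x_j'')^2
+\frac{K^4}2\sum_{j=1}^K(\beta_{j-1}-\beta_j)^2,\\
x_0-x_K''&=\sum_{j=1}^K(x_j'-x_j'')+\sum_{j=1}^Kj(\beta_{j-1}-\beta_j).
\end{align*}
The Cauchy--Schwarz inequality gives $(x_0-x_K'')^2\le(2K+2/K)\|r\|^2$. Agent
$K$ is at distance $K$ from agent $0$, so $x_K''$ does not depend on the sign
of $x_0$. For one of the signs, $(x_0-x_K'')^2\ge R^2/(2K)$.
\end{proof}

On these instances Algorithm~\ref{alg:main} applies with $\phi_i=0$ and
$\nu_i=1$, and one local linear solve gives a start with $u_1=0$. Hence the
residual bound in Theorem~\ref{thm:main}(a) is asymptotically optimal within a
factor of two.

\section{Improving the Convergence Rate by Restarts}\label{sec:restart}
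Restarting an anchored method gives linear convergence under an error bound
\cite{PR,LY}. We show that the local bound on linearizations survives. To
\emph{restart} means to reset $k$ to $1$, keep all local data, and take the
current $u$ and $\mu^i$ as the new $u_1$ and $\mu_1^i$. In the following
statement, $D$ and $\mu_1^i$ refer to the first run.

\begin{theorem}\label{thm:restart}
Assume C1--C3. Let $\kappa\ge1$ be such that every exact pair with
$\dist(u-r,U_*)\le5D$ satisfies $\dist(u-r,U_*)\le\kappa\|r\|$. Restart
whenever $k$ reaches a fixed $K\ge25\kappa$. At the end of run $j$ we have
$\|r\|\le2^{-j}D$ and $\sum_i\nu_i\mu^i\le4^{-j}D^2$, and the total number of
linearizations of agent $i$ is at most
\[
1+1000\sqrt{\nu_i}\Big(20\log\frac{D^2}{\nu_i\mu_1^i}+41j\log K\Big).
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses the initial state only through
Lemma~\ref{lem:inv}, so it applies to every run. We show that a run at least
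halves $D$.

Put $\gamma=D^2/(14K)$. The operator $F+N_C$ is maximal monotone
\cite[Ex.~12.48]{RW}, and so is its partial inverse, whose graph consists of
the points $(u-r,r)$ of exact pairs \cite{Spi}. By Minty's theorem there is an
exact pair with $u-r+\kappa r=u_K-r_K+\kappa r_K$. From \eqref{eq:id},
monotonicity and Theorem~\ref{thm:main}(a),
\[
-\kappa\|r_K-r\|^2=\ip{g_K-g}{y_K-y}\ge-\gamma.
\]
So $u-r$ is within $\sqrt{\kappa\gamma}$ of $u_K-r_K$, and hence within $5D$ of
$U_*$. The error bound gives
$\dist(u_K,U_*)\le(1+\kappa)\|r_K\|+2\sqrt{\kappa\gamma}$. The new $S$ is at
most $D^2/(28K)$. The new $D$ is therefore at most
\[
\big(2/25+2/\sqrt{350}+8/\sqrt{700}\big)D<D/2,
\]
and the first two claims follow from Theorem~\ref{thm:main}(a).

Over $j$ runs, agent $i$ has $\sum\tau=j\sqrt{\nu_i}\log K$, and \eqref{eq:mu}
gives $\sum\ell=20\sqrt{\nu_i}\log(\mu^i/\mu_1^i)+40\sum\tau$. It linearizes at
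most $1+\sum(\ell+\tau)/\delta$ times, and $\nu_i\mu^i\le D^2$.
\end{proof}

If $F$ is affine and $C$ is polyhedral, a finite $\kappa$ exists. Indeed, the
exact pairs then form a finite union of polyhedra. By \cite{Rob} the error
bound holds for $\|r\|$ below some $\epsilon_0>0$, and for larger $\|r\|$ it
holds with $\kappa=5D/\epsilon_0$. Given $\kappa$, a solvable convex quadratic
program thus needs $O(\kappa\log(1/\epsilon))$ rounds, and $\kappa$ enters the
number of factorizations only through its logarithm.

\section{Conclusion}\label{sec:concl}
One distributed method can have both the communication bound of anchored ADMM
and a logarithmic number of factorizations per agent, without boundedness or
nonsingularity assumptions. These results concern Algorithm~\ref{alg:main} and
give no rate for the unmodified method of \cite{AKHW}. The constants were
chosen to keep the proof short, and we have not tested the method numerically.
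Our lower bound concerns rounds only, and it uses a network of diameter $K$. On
networks of small diameter, methods that exchange matrices can reach high
accuracy in fewer rounds.

\appendix
\section{Global Convergence and Complexity of the Distributed Method}\label{app}
We first show that the local updates stay near the central path and terminate.
Lemma~\ref{lem:key} then bounds the increases of the perturbation parameters by
the products $\ip{\Delta g}{\Delta y}$. The usual analysis of Halpern's
iteration discards these products, and keeping them yields
Theorem~\ref{thm:main}. All four lemmas concern one agent.

\subsection{Absence of Break Down}
Put $[q]=(\|q\|^2+\bar\mu\|q\|_{\bar y}^2)^{1/2}$. The first lemma is the usual
estimate for a chord method.

\begin{lemma}\label{lem:chord}
If $\bar y,\hat y\in\inter C$, then $M$ is nonsingular. For $a=a'+a''$, every
iterate of \eqref{eq:chord}, including one at which it fails, satisfies
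\[
[q_j]\le2\big(\|a'\|+\|a''\|_{\bar y}^*/\sqrt{\bar\mu}\big).
\]
As long as there is no failure, $\|\xi_j\|\le2^{-j}\|q_1\|$.
\end{lemma}
\begin{proof}
Monotonicity gives $\ip{F'(\hat y)q}q\ge0$, so $\ip{Mq}q\ge[q]^2$. Hence $M$ is
nonsingular and $[M^{-1}a]\le\|a'\|+\|a''\|_{\bar y}^*/\sqrt{\bar\mu}$. This
bounds $[q_1]$. If there is no failure at $j$, then
$[q_{j+1}-q_j]=[M^{-1}\xi_j]\le\|\xi_j\|\le\frac12\|q_j-q_{j-1}\|$. Both claims
follow.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $\alpha$ be the sum of $\ell+\tau$ over the steps completed since the last
linearization. At the start of every step, $y,\bar y,\hat y\in\inter C$,
$\alpha=\delta\omega<\delta$, and
\begin{gather}
\zeta=\mu\nabla\phi(\bar y)+B(y-\bar y)+(1-\omega)e,\qquad
\|e\|_{\bar y}^*\le\delta\bar\mu/16,\label{eq:inv1}\\
\|y-\bar y\|_{\bar y}\le3\alpha,\qquad|\log(\mu/\bar\mu)|\le2\alpha,
\label{eq:inv2}\\
\|\zeta-\mu\nabla\phi(y)\|_y^*\le\delta\mu.\label{eq:cent}
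\end{gather}
Whenever $c$ is computed, $\mu$ and $\mu_+$ are within a factor $1.005$ of
$\bar\mu$, and
\begin{equation}\label{eq:c}
\ell\le h\chi,\qquad\ell+\tau\le\delta,\qquad
\|c\|_{\bar y}^*\le\bar\mu(\ell/8+5\tau/2).
\end{equation}
In every completed step,
\begin{equation}\label{eq:beta}
\|q-p\|_{\bar y}\le\beta:=\ell/8+3\tau.
\end{equation}
\end{lemma}
\begin{proof}
The statements about the start of a step hold initially, with $e=0$. Assume
that they hold at the start of a step in round $k$.

\emph{The correction.} If $F$ is affine then $\ell=h\chi$, and otherwise
$\ell\le h\chi$ by Lemma~\ref{lem:chord}. The choice of $h$ gives
$\ell+\tau\le\delta$. Since $|\log(\mu_+/\mu)|\le2(\ell+\tau)$, the second
inequality in \eqref{eq:inv2} is preserved, and $\mu,\mu_+$ are within a factor
$\exp(4\delta)<1.005$ of $\bar\mu$. By the mean value theorem, S1 and
\eqref{eq:inv1},
\[
\|c\|_{\bar y}^*/\bar\mu\le1.005(\ell/20+2\tau)+(\ell+\tau)/16
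\le\ell/8+5\tau/2.
\]

\emph{The step.} If $F$ is affine, it is monotone everywhere. Otherwise
$\|p\|_{\bar y}\le\delta$, and $\|q\|_{\bar y}\le6\delta$ by
Lemma~\ref{lem:chord} and \eqref{eq:c}, so $y+p$ and $y+q$ lie in $C$ by S2. In
both cases
\[
[q-p]^2\le\ip{\Phi(q)-\Phi(p)}{q-p}
\le\|c\|_{\bar y}^*\|q-p\|_{\bar y}+2h\eta_k\|q-p\|.
\]
Using $2h\eta_k\|q-p\|\le\|q-p\|^2+(h\eta_k)^2$ and solving the quadratic
inequality, we get
\[
\|q-p\|_{\bar y}\le\|c\|_{\bar y}^*/\bar\mu+h\eta_k/\sqrt{\bar\mu}.
\]
The numbers $\tau$ of a complete round $j$ sum to $\sqrt\nu\,\theta_j$. So
\eqref{eq:mu} implies that, throughout round $k$,
\begin{equation}\label{eq:mulow}
\mu\ge\mu_1/(k+1)^2.
\end{equation}
As $(k+1)^2\theta_k\ge2.7$, it follows that
$h\eta_k/\sqrt{\bar\mu}\le1.005h/(k+1)^2\le\tau/2$. This proves
\eqref{eq:beta}. Thus $\|q\|_{\bar y}\le\ell+\beta\le3(\ell+\tau)$, which
preserves the first inequality in \eqref{eq:inv2}. The update of $\zeta$
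preserves \eqref{eq:inv1} by the definition of $c$.

\emph{Centrality.} Consider the updated values before a possible linearization.
We have $\alpha<2\delta$, so $\|y-\bar y\|_{\bar y}\le6\delta$ and
$y\in\inter C$. By \eqref{eq:inv1},
\begin{align*}
\zeta-\mu\nabla\phi(y)={}&\mu\big(\nabla\phi(\bar y)
+\nabla^2\phi(\bar y)(y-\bar y)-\nabla\phi(y)\big)\\
&+(\bar\mu-\mu)\nabla^2\phi(\bar y)(y-\bar y)+(1-\omega)e.
\end{align*}
Hence, by S2,
\begin{align*}
\frac{\|\zeta-\mu\nabla\phi(y)\|_y^*}\mu
&\le\frac1{1-6\delta}\Big(\frac{36\delta^2}{1-6\delta}
+6\delta(\exp(4\delta)-1)+(1-\omega)\frac{1.005\delta}{16}\Big)\\
&\le61\delta^2+(1-\omega)\delta/15.
\end{align*}
This gives \eqref{eq:cent}. If $\omega=1$, the bound is
$61\delta^2\le\delta/16$, so \eqref{eq:inv1} and \eqref{eq:inv2} hold after the
linearization, with $\alpha=\omega=0$.
\end{proof}

\begin{lemma}\label{lem:finite}
Every call of Algorithm~\ref{alg:local} terminates. If $F$ is not affine, all
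chord iterates of an attempt of size $h$ in round $k$ satisfy
\[
\|q_j\|\le h\Lambda_k,\qquad
\Lambda_k:=6\big(\|d\|+\theta_k\sqrt{\nu\mu_k}\big).
\]
\end{lemma}
\begin{proof}
Let $F$ be nonaffine, so that $\sqrt{\bar\mu}\,\ell\le2h\|d\|$. In a completed
step,
\[
\sqrt{\nu\mu_+}-\sqrt{\nu\mu}\le1.005\sqrt{\bar\mu}\,\ell/40\le h\|d\|.
\]
Hence $\sqrt{\nu\bar\mu}\le1.005(\sqrt{\nu\mu_k}+\|d\|)$ throughout the round.
Lemma~\ref{lem:chord} bounds the predictor iterates by $2h\|d\|$. With
\eqref{eq:c} and $\theta_k\le\log2$, it bounds the corrector iterates by
\[
2h\|d\|+\sqrt{\bar\mu}(\ell/4+5\tau)
\le2.5h\|d\|+5h\theta_k\sqrt{\nu\bar\mu}\le h\Lambda_k.
\]
So all points used in the round lie within $\Lambda_k$ of $y_k$. Moreover,
\begin{equation}\label{eq:xi}
\xi_j=F(y+q_j)-F(y+q_{j-1})-F'(\hat y)(q_j-q_{j-1}).
\end{equation}
By uniform continuity of $F'$ on this ball, there is $h_0>0$ such that no
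attempt with $\hat y=y$ and $h\le h_0$ fails.

Whether or not $F$ is affine, $\chi\le2\|d\|/\sqrt{\bar\mu}$ is bounded during
the round by \eqref{eq:mulow}. Thus each step needs finitely many attempts, and
all steps but the last have sizes bounded away from zero. Each attempt is
finite by Lemma~\ref{lem:chord}.
\end{proof}

\subsection{Convergence Properties}
The next lemma is the reason for the rule \eqref{eq:mu}.

\begin{lemma}\label{lem:key}
Let $\Delta y$ and $\Delta g$ be the changes of $y$ and $g=F(y)+\zeta$ in round
$k$, and put $\sigma_k=k\nu\mu_k$. Then $\|\Delta y+\Delta g-d\|\le\eta_k$ and
\[
k(k+1)\big(\ip{\Delta g}{\Delta y}+\eta_k^2/4\big)\ge30(\sigma_{k+1}-\sigma_k).
\]
\end{lemma}
\begin{proof}
\emph{One step.} The step changes $y$ by $q$ and $g$ by
$\psi=F(y+q)-F(y)+Bq+c$. Thus $q+\psi=hd+\xi$ with $\|\xi\|\le h\eta_k$. By
\eqref{eq:c} and \eqref{eq:beta}, $\|c\|_{\bar y}^*\le\bar\mu\beta$ and
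$\|q\|_{\bar y}^2\ge\ell^2/2-\beta^2$. Also $\beta^2\le\ell^2/32+18\tau^2$.
Monotonicity of $F$ now gives
\begin{equation}\label{eq:gain}
\frac{\ip\psi q}{\bar\mu}\ge\|q\|_{\bar y}^2-\beta\|q\|_{\bar y}
\ge\frac{\|q\|_{\bar y}^2-\beta^2}2\ge\frac{\ell^2}4-\beta^2
\ge\frac{\ell^2}5-18\tau^2.
\end{equation}

Within the round define $\sigma=k\exp(\theta_k(1-T))\,\nu\mu$. It starts at
$\sigma_k$ and ends at $\sigma_{k+1}$, and a step multiplies it by
$\exp((\ell/20-\tau)/\sqrt\nu)$. So for some $\sigma'$ between $\sigma$ and its
new value $\sigma_+$,
\[
30(\sigma_+-\sigma)=\frac{30\sigma'}{\sqrt\nu}\Big(\frac\ell{20}-\tau\Big)
=\frac{k(k+1)\bar\mu}h\,\Gamma\tau\Big(\frac\ell{20}-\tau\Big),\quad
\Gamma=\frac{30\sigma'}{\nu\bar\mu\,k(k+1)\theta_k}.
\]
We have $k/1.005\le\sigma'/(\nu\bar\mu)\le1.005(k+1)$, $k\theta_k\ge\log2$ and
$(k+1)\theta_k\le2\log2$. Hence $20\le\Gamma\le45$. On this interval
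$\Gamma^2/320+18\le\Gamma$, since this convex inequality holds at both
endpoints. Therefore
\[
\Gamma\tau\Big(\frac\ell{20}-\tau\Big)
\le\frac{\ell^2}5+\Big(\frac{\Gamma^2}{320}-\Gamma\Big)\tau^2
\le\frac{\ell^2}5-18\tau^2.
\]
Together with \eqref{eq:gain}, this yields
\begin{equation}\label{eq:step}
30(\sigma_+-\sigma)\le k(k+1)\ip\psi q/h.
\end{equation}

\emph{One round.} Let the sums below run over the completed steps of the round,
so that $\sum h=1$. Then $\Delta y+\Delta g=d+\sum\xi$, which proves the first
claim. Furthermore,
\[
\sum\frac{\|q+\psi\|^2}h
=\|d\|^2+2\Big\langle d,\sum\xi\Big\rangle+\sum\frac{\|\xi\|^2}h
\le\|\Delta y+\Delta g\|^2+\eta_k^2,
\]
while $\sum\|q-\psi\|^2/h\ge\|\Delta y-\Delta g\|^2$ by the Cauchy--Schwarz
inequality. Subtracting gives
$\sum\ip\psi q/h\le\ip{\Delta g}{\Delta y}+\eta_k^2/4$. It remains to sum
\eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
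We return to stacked vectors and write $\sigma_k=k\sum_i\nu_i\mu_k^i$, so that
$\sigma_1=S$. By Lemmas~\ref{lem:inv} and~\ref{lem:finite}, the iterates exist
and lie in $\inter C$. By \eqref{eq:cent} and S3,
\begin{equation}\label{eq:gap}
\ip{\zeta_k}{y-y_k}\le2\sigma_k/k\quad\text{for all }y\in C.
\end{equation}
By Lemma~\ref{lem:key}, $\Delta u:=u_{k+1}-u_k=d_k+\varepsilon_k$ with
$\|\varepsilon_k\|\le\sqrt S/(k+1)^3$. With $\tilde u_k=u_k-u_1$, this can be
written in either of the forms
\begin{equation}\label{eq:rec}
\begin{split}
(k+1)\Delta u&=-\tilde u_k-2kr_k+(k+1)\varepsilon_k,\\
k\Delta u&=-\tilde u_{k+1}-2kr_k+(k+1)\varepsilon_k.
\end{split}
\end{equation}
Define $V_k=k(k-1)\|r_k\|^2+k\ip{r_k}{\tilde u_k}$, so that $V_1=0$. Multiply
\eqref{eq:id} by $k(k+1)$. Use the first form in $\ip{r_k}{\Delta u}$ and the
second in $\ip{r_{k+1}}{\Delta u}$. The terms $\ip{r_{k+1}}{r_k}$ cancel, and
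we obtain
\[
k(k+1)\ip{\Delta g}{\Delta y}
=V_k-V_{k+1}+(k+1)\ip{(k+1)r_{k+1}-kr_k}{\varepsilon_k}.
\]
Put $\rho_k=k\|r_k\|$ and $\hat\rho_K=\max_{k\le K}\rho_k$. Sum over $k<K$ and
apply Lemma~\ref{lem:key} to every agent. Since
$\sum_i(\eta_k^i)^2\le S/(k+1)^6$ and $\sum_{k\ge1}(k+1)^{-2}<1$,
\begin{equation}\label{eq:Vup}
V_K\le-30(\sigma_K-S)+S+2\hat\rho_K\sqrt S.
\end{equation}

For a lower bound, take a solution $(y_*,g_*)$ with $\|u_*-u_1\|=R$. By
\eqref{eq:id}, monotonicity of $F$ and \eqref{eq:gap},
\[
\ip{r_K}{u_K-u_*-r_K}=\ip{g_K-g_*}{y_K-y_*}\ge-2\sigma_K/K.
\]
Consequently
\[
V_K=\rho_K^2+K\ip{r_K}{u_K-u_*-r_K}+K\ip{r_K}{u_*-u_1}
\ge\rho_K^2-2\sigma_K-R\rho_K.
\]
Combining this with \eqref{eq:Vup} gives, for every $K$,
\begin{equation}\label{eq:master}
\rho_K^2-R\rho_K+28\sigma_K\le31S+2\hat\rho_K\sqrt S.
\end{equation}
At an index where the maximum $\hat\rho_K$ is attained, \eqref{eq:master}
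implies $\hat\rho_K^2\le(R+2\sqrt S)\hat\rho_K+31S$. Hence
$\hat\rho_K\le R+(2+\sqrt{31})\sqrt S\le D$. Returning to \eqref{eq:master} and
using $\sqrt S\le D/8$,
\begin{equation}\label{eq:sigma}
28\sigma_K\le R^2/4+31S+2D\sqrt S\le D^2.
\end{equation}
With \eqref{eq:gap}, this proves the displayed bounds in (a).

Finally, \eqref{eq:rec} gives
$K\tilde u_K=\sum_{k<K}(-2kr_k+(k+1)\varepsilon_k)$, so $\|\tilde u_K\|\le2D$.
Since $y=Pu+(I-2P)r$ and $I-2P$ is an isometry, $\|y_K-y_1\|\le4D$.
\end{proof}

\subsection{Operation Counts}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)--(d)]
Fix an agent, and let sums run over its completed steps in rounds
$1,\dots,K-1$.

(b) We have $\sum\tau=\sqrt\nu\log K$. By \eqref{eq:mu} and \eqref{eq:sigma},
\[
\sum\ell=20\sqrt\nu\log\frac{K^2\mu_K}{\mu_1}
\le20\sqrt\nu\log\frac{KD^2}{\nu\mu_1}.
\]
Between consecutive linearizations, $\ell+\tau$ sums to at least $\delta$.
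Since $D^2\ge\nu\mu_1$, the claim follows.

(c) No chord iteration fails. A step takes one back-substitution for $M^{-1}d$,
which also gives $p$, and one for $q$. Either it ends the round, or it has
$\ell+\tau=\delta$ and ends with a linearization. So there are at most
$K+\mathcal N_i$ steps.

(d) By (a) and \eqref{eq:d}, $\|d_k\|\le4D/(k+1)\le4D\theta_k$ and
$\sqrt{\nu\mu_k}\le D$. Hence $\Lambda_k\le30D\theta_k$, and all points used by
the agent lie within $4D+30D\log2\le25D$ of its starting point. Call
$\theta_kh$ the \emph{duration} of a step. The durations sum to $\log K$.

Suppose that an attempt of size $h'$ fails, and let $t$ be the total duration
of the steps completed since $\hat y$ was last set. By \eqref{eq:xi}, some
chord point is farther than $\Delta_i$ from $\hat y$. Lemma~\ref{lem:finite}
then gives
\[
30D(t+\theta_kh')>\Delta_i,
\]
where $t$ may be replaced by $0$ if $\hat y=y$. In particular, every size $h$
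obtained by halving satisfies $\theta_kh>\Delta_i/(60D)$.

A step contains at most one refresh, which follows its first attempt. Whether
or not the size is halved afterwards, the final size $h$ satisfies
$t+\theta_kh>\Delta_i/(60D)$, with $t$ taken at that first attempt. Over all
refreshes, the terms $t$ sum to at most $\log K$, and so do the terms
$\theta_kh$. Thus there are at most $120(D/\Delta_i)\log K$ refreshes.

By \eqref{eq:mulow}, $\chi\le9D/\sqrt{\mu_1}$. Every step but the last of a
round therefore has
\[
h\ge\min\Big\{\frac\delta{9D/\sqrt{\mu_1}+\sqrt\nu},\
\frac{\Delta_i}{60D}\Big\},
\]
and no size below $\Delta_i/(30D)$ is halved. So the number of attempts per
round is bounded in terms of $\nu$, $D/\sqrt{\mu_1}$ and $D/\Delta_i$. By
Lemmas~\ref{lem:chord} and~\ref{lem:finite}, each chord iteration in round $k$
stops after at most $1+\log_2(30D(k+1)^3/\sqrt{\mu_1})$ back-substitutions.
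Summing over $k<K$ completes the proof.
\end{proof}

\end{document}
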